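\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\YL}{\mathcal Y_L}
\newcommand{\YH}{\mathcal Y_H}
\newcommand{\tA}{\tilde A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Smallest local coarse spaces for the GenEO bounds\\ in the abstract Schwarz framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For symmetric positive definite systems, the abstract GenEO theorem bounds both ends of the spectrum of the projected and hybrid Schwarz operators by placing two local eigenspaces per subdomain in the coarse space. We determine how many local coarse vectors these bounds really require. Under the same assumptions, which allow inexact and singular local solvers, the bounds follow from two local quadratic inequalities. The least dimension of a local space that satisfies them is given by the inertia of one matrix pencil. The same pencil gives the exact trade-off between this dimension and low-rank corrections of the local solver. Under a mild restriction on the thresholds, these dimensions are optimal among rules that see only the three local matrices, do nothing where GenEO selects nothing, and are valid throughout the framework. Without corrections, the saving in a subdomain with a non-singular solver is at most a factor two. With a correction whose rank is at most the number of GenEO vectors, any local solver can use the coarse space that exact Additive Schwarz needs for the same condition number bound. In a diffusion example the first saving approaches two and the second is unbounded.
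\end{abstract}

\section{Introduction}

This article deals with two-level domain decomposition preconditioners for
\[
Ax=b,\qquad A\in\R^{n\times n}\text{ symmetric positive definite (spd)}.
\]
Such a preconditioner combines independent solves in subdomains with one solve in a coarse space \cite{TW}. The coarse solve couples all the subdomains, so the coarse space should be as small as the desired convergence rate allows.

Coarse spaces built from local generalized eigenproblems give rates that do not depend on the coefficients or on the number of subdomains. They were developed for substructuring methods in \cite{MS,SR} and for overlapping Schwarz methods in \cite{GE,EGLW,GenEO}, among other works. The name GenEO comes from \cite{GenEO}. For a general local solver both ends of the spectrum must be controlled, and Haferssas, Jolivet and Nataf \cite{HJN} use one eigenproblem for each end. Abstract treatments are given by Agullo, Giraud and Poirel \cite{AGP} and by Spillane \cite{S}.

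Our starting point is \cite[Theorem~9]{S}. Each subdomain carries three matrices: the restriction $A_s$ of $A$, the local solver $\tA_s$, and a matrix $M_s$ of Neumann type. The coarse space receives the $k_s$ eigenvectors of $(\tA_s,A_s)$ below a threshold $\upsilon$ and the $\ell_s$ eigenvectors of $(M_s,\tA_s)$ below a threshold $\tau^{-1}$. The non-zero spectrum of the projected operator then lies in
\begin{equation}\label{eq:interval}
[\lambda_-,\lambda_+]:=\Big[\frac1{\hat N\tau},\ \frac{N_c}{\upsilon}\Big],
\end{equation}
where $N_c$ is a coloring constant and $\hat N$ a splitting constant. The theory has been extended to inexact coarse solves \cite{Nataf}, to more levels \cite{BSSS} and to algebraic constructions \cite{GS,AJNT,KSA}; see \cite{Tour} for a recent survey. As far as we know, the sum of the two eigenspaces has remained the smallest local space known to give \eqref{eq:interval} for a general local solver.

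Two known facts suggest that this sum is too large. First, if one self-adjoint operator has $k$ eigenvalues above an interval and $\ell$ below it, then $\max(k,\ell)$ linear constraints remove them all. This follows from the converse of Cauchy's interlacing theorem \cite{FP}. In the same spirit, Ciaramella and Vanzan \cite{CV} show that one coarse vector mixing two global eigenvectors can do the work of both. Second, outlying eigenvalues can be moved by a low-rank update of the preconditioner \cite{CDG,LS}. Neither fact settles the local question, which involves three matrices that need not have a common eigenbasis. Even for diagonal matrices the answer need not be $\max(k_s,\ell_s)$ (Remark~\ref{rem:interior}).

\paragraph{Contributions and outline}
The main result, Theorem~\ref{th:main}, has three parts. It derives \eqref{eq:interval} from a condition, called admissibility, that is weaker than containing the two eigenspaces. It computes the least dimension of an admissible space, for every budget of low-rank corrections to the local solver, including the budget zero. It also shows that admissibility is necessary in the abstract framework when $\upsilon<(N_c-1)\hat N\tau$. All dimensions are read from one integer-valued function $\nu_s$ on $[0,1]$; see Table~\ref{tab:summary}.

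The necessity statement is a worst-case statement about rules that see only $(A_s,\tA_s,M_s)$. A particular problem may have a smaller coarse space that uses more information. For the example in Section~\ref{sec:example} we also prove a lower bound that holds for all coarse spaces.

Section~\ref{sec:results} gives the setting and the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:example} applies them to a diffusion problem and to the elasticity problem of \cite{S}.

\begin{table}[t]
\centering
\caption{Local spaces that give the bounds \eqref{eq:interval}. Here $g_s$ is the number of eigenvalues of $(M_s,A_s)$ below $\upsilon/\tau$. It does not depend on the local solver.}
\label{tab:summary}
\medskip
\begin{tabular}{lll}
\hline
Local solver & Local coarse dimension & Reference\\
\hline
unchanged & up to $k_s+\ell_s$ & \cite[Theorem 9]{S}\\
unchanged & $\max_t\nu_s(t)\le\min\{k_s+\ell_s,\ \max(k_s,\ell_s)+g_s\}$ & Corollary~\ref{cor:compare}\\
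correction of type $(p,q)$ & $d_s(p,q)$, given by \eqref{eq:d} & Theorem~\ref{th:main}\\
correction of rank $\le k_s+\ell_s$ & $g_s$ & Corollary~\ref{cor:compare}\\
\hline
\end{tabular}
\end{table}

\paragraph{Notation}
\begin{itemize}
\item $\ip\cdot\cdot$ and $\perp$ refer to the Euclidean inner product.
\item spsd means symmetric positive semi-definite, and $B\preceq C$ means that $C-B$ is spsd.
\item For $B$ spsd, $|x|_B^2=\ip x{Bx}$ and $B^\dagger$ is the pseudo-inverse. We write $\|x\|_B$ if $B$ is spd.
\item $n_-(B)$ is the number of negative eigenvalues of a symmetric matrix $B$. It equals the least codimension of a subspace on which the quadratic form of $B$ is non-negative. Hence $n_-(B+C)\le n_-(B)+n_-(C)$.
\item A symmetric matrix is \emph{of type $(p,q)$} if it has at most $p$ positive and at most $q$ negative eigenvalues.
\end{itemize}

\section{Assumptions, admissible coarse spaces and spectral results}\label{sec:results}

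\subsection{Setting and preconditioners}

The two assumptions below are those of \cite{S}. They are in force throughout.

\begin{assumption}[Subdomains]\label{ass:local}
For $s=1,\dots,N$, the matrix $R_s\in\R^{n_s\times n}$ satisfies $R_sR_s^\top=I$, and $\tA_s\in\R^{n_s\times n_s}$ is spsd. The ranges of the $R_s^\top$ span $\R^n$, and $\sum_sR_s^\top\tA_s^\dagger R_s$ is non-singular. The indices can be divided into $N_c$ classes so that $R_sAR_t^\top=0$ for distinct $s,t$ in one class. We put $A_s=R_sAR_s^\top$.
\end{assumption}

\begin{assumption}[Splitting]\label{ass:split}
There are spsd matrices $M_s$ and a number $\hat N>0$ such that every $x\in\R^n$ can be written as $x=\sum_sR_s^\top y_s$ with $\sum_s|y_s|_{M_s}^2\le\hat N\|x\|_A^2$.
\end{assumption}

\begin{definition}[Preconditioners]
Given symmetric matrices $K_s$, called corrections, let
\[
H_s=\tA_s^\dagger+K_s,\qquad H=\sum_{s=1}^NR_s^\top H_sR_s .
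\]
Given a coarse space $V_0\subset\R^n$, with a basis in the rows of $R_0$, let
\[
Q_0=R_0^\top(R_0AR_0^\top)^{-1}R_0,\qquad P_0=I-Q_0A,\qquad H_{hyb}=P_0HP_0^\top+Q_0 .
\]
The restriction of $P_0HA$ to $\range(P_0)$ is denoted by $T$.
\end{definition}

The preconditioners of \cite{S} correspond to $K_s=0$. In the decomposition $\R^n=\range(P_0)\oplus V_0$, the projected operator $HAP_0$ is block triangular with diagonal blocks $T$ and $0$, and $H_{hyb}A=T\oplus I$. It is therefore enough to study $T$. This operator is $A$-self-adjoint and $A\range(P_0)=V_0^\perp$, so its extreme eigenvalues are the extreme values of
\begin{equation}\label{eq:rayleigh}
\frac{\ip r{Hr}}{\ip r{A^{-1}r}},\qquad r\perp V_0,\quad r\ne0 .
\end{equation}

\subsection{Notation for the local spaces}

For $S$ spsd, $B$ spd and $\sigma>0$, let $\YL(\sigma,S,B)$ be spanned by the solutions of $Sy=\mu By$ with $\mu<\sigma$, and $\YH(\sigma,S,B)$ by those with $\mu\ge\sigma$. Let the columns of $W_s$ be an orthonormal basis of $\range(M_s)$. Fix thresholds $\tau,\upsilon>0$ and define $\lambda_\pm$ by \eqref{eq:interval}. The two GenEO spaces of \cite{S} are
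\begin{align*}
Y_s^{\max}&=\YL(\upsilon,\tA_s,A_s),\\
Y_s^{\min}&=\begin{cases}\YL(\tau^{-1},M_s,\tA_s)&\text{if $\tA_s$ is non-singular},\\
\Ker\tA_s+\Ker M_s+W_s\YH(\tau,W_s^\top\tA_sW_s,W_s^\top M_sW_s)&\text{otherwise}.\end{cases}
\end{align*}
We also need $G_s=\YL(\upsilon/\tau,M_s,A_s)$. This is the GenEO space for exact Additive Schwarz ($\tA_s=A_s$) that gives the same ratio $\lambda_+/\lambda_-$. Put
\[
k_s=\dim Y_s^{\max},\qquad \ell_s=\dim Y_s^{\min},\qquad g_s=\dim G_s .
\]

\begin{definition}[Admissibility]
Let $Y_s$ be a subspace of $\R^{n_s}$ and $K_s$ a correction. The pair $(Y_s,K_s)$ is admissible if
\begin{align}
&\ip r{H_sr}\le\upsilon^{-1}\ip r{A_s^{-1}r}\quad\text{for all }r\perp Y_s,\tag{U}\label{U}\\
\Ker M_s\subset Y_s\quad\text{and}\quad&\ip r{H_sr}\ge\tau^{-1}\ip r{M_s^\dagger r}\quad\text{for all }r\perp Y_s.\tag{L}\label{L}
\end{align}
\end{definition}

\begin{definition}[Inertia profile]
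For $t\in[0,1]$ let
\begin{align*}
F_s(t)&=W_s^\top\big[(1-t)(\upsilon^{-1}A_s^{-1}-\tA_s^\dagger)+t(\tA_s^\dagger-\tau^{-1}M_s^\dagger)\big]W_s,\\
\nu_s(t)&=\dim\Ker M_s+n_-(F_s(t)).
\end{align*}
For integers $p,q\ge0$ let
\begin{equation}\label{eq:d}
d_s(p,q)=\max\Big\{\nu_s(\tfrac12),\ \max_{0\le t\le1/2}\nu_s(t)-q,\ \max_{1/2\le t\le1}\nu_s(t)-p\Big\}.
\end{equation}
In particular, $d_s(0,0)=\max_{0\le t\le1}\nu_s(t)$.
\end{definition}

\subsection{Smallest local spaces and convergence results}

\begin{theorem}[Projected and hybrid preconditioners]\label{th:main}
Let Assumptions~\ref{ass:local} and~\ref{ass:split} hold, and let $\tau,\upsilon>0$.
\begin{enumerate}
\item (Sufficiency.) Suppose that $R_s^\top Y_s\subset V_0$ for all $s$. If \eqref{U} holds for all $s$, the eigenvalues of $T$ are at most $\lambda_+$. If \eqref{L} holds for all $s$, they are at least $\lambda_-$. Thus, for admissible pairs,
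\begin{equation}\label{eq:bounds}
\operatorname{spec}(HAP_0)\subset\{0\}\cup[\lambda_-,\lambda_+],\qquad
\operatorname{spec}(H_{hyb}A)\subset[\min(1,\lambda_-),\max(1,\lambda_+)].
\end{equation}
\item (Least dimension.) Among admissible pairs $(Y_s,K_s)$ with $K_s$ of type $(p,q)$, the least value of $\dim Y_s$ is $d_s(p,q)$.
\item (Necessity.) Suppose that $\upsilon<(N_c-1)\hat N\tau$. Take any spd matrix $A_1$, any spsd matrices $\tA_1,M_1$ of the same order, and a pair $(Y_1,K_1)$ that is not admissible for them. Then there is a problem satisfying both assumptions, with the same $N_c$ and $\hat N$, such that:
\begin{itemize}
\item its first subdomain has the matrices $A_1,\tA_1,M_1$;
\item for $s\ge2$, $\tA_s$ is non-singular and $Y_s^{\max}=Y_s^{\min}=\{0\}$;
\item with $V_0=R_1^\top Y_1$ and $K_s=0$ for $s\ge2$, $T$ has an eigenvalue outside $[\lambda_-,\lambda_+]$.
\end{itemize}
\end{enumerate}
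\end{theorem}

The three parts are proved in Sections~\ref{sec:suff}, \ref{sec:dim} and~\ref{sec:nec}. By Lemma~\ref{lem:geneo} below, part~1 contains \cite[Theorem~9]{S}. The restriction in part~3 holds, for instance, if $N_c\ge2$, $\hat N\ge1$ and $\upsilon\le1<\tau$.

Parts~2 and~3 together give an optimality statement. Fix $N_c,\hat N,\tau,\upsilon$ as in part~3. Call \emph{local rule} any map from triples $(A_s,\tA_s,M_s)$ to pairs $(Y_s,K_s)$, with $K_s$ of type $(p,q)$, that returns $(\{0\},0)$ when both GenEO spaces are trivial. Suppose that, with $V_0=\sum_sR_s^\top Y_s$, a local rule keeps the spectrum of $T$ in $[\lambda_-,\lambda_+]$ for every problem with these constants. Then all its outputs are admissible, so $\dim Y_s\ge d_s(p,q)$ for \emph{every} triple. By parts~1 and~2, some local rule with this guarantee attains equality for every triple.

\begin{corollary}[Comparison with GenEO]\label{cor:compare}\
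\begin{enumerate}
\item We have $g_s\le d_s(0,0)\le\min\{k_s+\ell_s,\ \max(k_s,\ell_s)+g_s\}$. If $\tA_s$ is non-singular, then also $d_s(0,0)\ge\max(k_s,\ell_s)$.
\item There is a correction $K_s$ of type $(\ell_s,k_s)$ such that $(G_s,K_s)$ is admissible. No local solver and no correction has an admissible space of dimension less than $g_s$.
\item If coarse vectors may involve several subdomains, then \eqref{eq:bounds} holds with all $K_s=0$ for a coarse space with
\[
\dim V_0\le\max_{0\le t\le1}\sum_s\nu_s(t)\le\max\Big(\sum_sk_s,\sum_s\ell_s\Big)+\sum_sg_s .
\]
\end{enumerate}
\end{corollary}

The spaces used in \cite{S} for exact Additive Schwarz ($\upsilon=1$) and for Neumann--Neumann ($\tA_s=M_s$, $\tau=1$) are equal to $G_s$. By item~2 they are already smallest admissible spaces. The gain concerns the other local solvers.

\begin{remark}\label{rem:interior}
The whole profile is needed. Let $\upsilon^{-1}A_s^{-1}=\diag(2,4)$, $\tA_s^{-1}=3I$ and $\tau^{-1}M_s^{-1}=\diag(1,6)$. Then $F_s(t)=\diag(3t-1,1-4t)$ and $k_s=\ell_s=g_s=1$. But $\nu_s=2$ on $(\frac14,\frac13)$, so $d_s(0,0)=2$.
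\end{remark}

Admissible spaces also serve for the additive coarse correction, once the local solvers are projected. Projected local solvers are used in \cite{Nataf} to deal with inexact coarse solves.

\begin{corollary}[Additive preconditioner with projected local solvers]\label{cor:add}
For each $s$, let $(Y_s,K_s)$ be admissible with $R_s^\top Y_s\subset V_0$, and let $\pi_s$ be the $A_s$-orthogonal projection with kernel $Y_s$. Put $H_{ad}=\sum_sR_s^\top\pi_sH_s\pi_s^\top R_s+Q_0$. Then
\[
\operatorname{spec}(H_{ad}A)\subset\Big[\frac{\lambda_-}{1+\lambda_++\lambda_-},\ 1+\lambda_+\Big].
\]
\end{corollary}

The additive result \cite[Theorem~10]{S} concerns unprojected solvers. It requires them to be non-singular, and its upper bound is not controlled by the thresholds.

\subsection{Preparation for the proofs}

We first express the GenEO spaces in terms of residuals.

\begin{lemma}\label{lem:dual}
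Let $S$ be spsd, $B$ spd and $\sigma>0$. Put $Y=\YL(\sigma,S,B)$. Then $\Ker S\subset Y$, and the form of $\sigma^{-1}B^{-1}-S^\dagger$ is non-negative on $Y^\perp$. Its restriction to $\range(S)$ has negative index $\dim Y-\dim\Ker S$.
\end{lemma}

\begin{proof}
Take a $B$-orthonormal basis with $Sy_j=\mu_jBy_j$, and write $r=\sum_j\alpha_jBy_j$, where $\alpha_j=\ip{y_j}r$. Then $r\in\range(S)$ if and only if $\alpha_j=0$ whenever $\mu_j=0$. In that case $r=Sz$ with $z=\sum_{\mu_j>0}\alpha_jy_j/\mu_j$, and $\ip r{S^\dagger r}=|z|_S^2$. Hence
\[
\ip r{(\sigma^{-1}B^{-1}-S^\dagger)r}=\sum_{\mu_j>0}(\sigma^{-1}-\mu_j^{-1})\alpha_j^2 .
\]
All claims follow from this formula.
\end{proof}

\begin{lemma}[GenEO spaces are admissible]\label{lem:geneo}
Let $K_s=0$. Any space containing $Y_s^{\max}$ satisfies \eqref{U}, and any space containing $Y_s^{\min}$ satisfies \eqref{L}. This remains true if the second formula for $Y_s^{\min}$ is used with a non-singular $\tA_s$.
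\end{lemma}

\begin{proof}
Lemma~\ref{lem:dual} covers $Y_s^{\max}$ and the first formula for $Y_s^{\min}$. Let $r$ be orthogonal to the space in the second formula. Then $r\in\range(M_s)\cap\range(\tA_s)$, and $W_s^\top r=W_s^\top M_sW_sz$ for some $z\in\YL(\tau,W_s^\top\tA_sW_s,W_s^\top M_sW_s)$. The vector $y=W_sz$ satisfies $M_sy=r$ and $|y|_{\tA_s}^2\le\tau|y|_{M_s}^2=\tau\ip ry$. By the Cauchy--Schwarz inequality,
\[
\ip ry^2\le\ip r{\tA_s^\dagger r}\,|y|_{\tA_s}^2\le\tau\ip r{\tA_s^\dagger r}\ip ry .
\]
Since $\ip ry=\ip r{M_s^\dagger r}$, this gives \eqref{L}.
\end{proof}

\section{Proofs of the spectral and dimension results}\label{sec:proofs}

\subsection{Proof of sufficiency}\label{sec:suff}

Let $r\in\R^n$, $r_s=R_sr$ and $x=A^{-1}r$. The operators $R_s^\top A_s^{-1}R_sA$ are $A$-orthogonal projections, and so is their sum over one color class. Therefore
\begin{equation}\label{eq:color}
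\sum_s\ip{r_s}{A_s^{-1}r_s}\le N_c\ip r{A^{-1}r}.
\end{equation}
Suppose next that $r_s\in\range(M_s)$ for all $s$, and split $x$ as in Assumption~\ref{ass:split}. Then
\[
\|x\|_A^2=\sum_s\ip{r_s}{y_s}\le\Big(\sum_s\ip{r_s}{M_s^\dagger r_s}\Big)^{1/2}\hat N^{1/2}\|x\|_A ,
\]
and so
\begin{equation}\label{eq:split}
\ip r{A^{-1}r}\le\hat N\sum_s\ip{r_s}{M_s^\dagger r_s}.
\end{equation}

Now let $r\perp V_0$. Then $r_s\perp Y_s$ for all $s$, and $\ip r{Hr}=\sum_s\ip{r_s}{H_sr_s}$. Under \eqref{U}, inequality \eqref{eq:color} bounds the quotient \eqref{eq:rayleigh} above by $\lambda_+$. Under \eqref{L}, each $r_s$ lies in $\range(M_s)$, and \eqref{eq:split} bounds the quotient below by $\lambda_-$. This proves part~1 of Theorem~\ref{th:main}.\qed

\subsection{Proof of the dimension formula}\label{sec:dim}

The formula rests on a statement about two quadratic forms. For $p=q=0$ it is a version for subspaces of the alternative in Yuan's lemma \cite{Yuan}, and it is close in spirit to the description of higher-rank numerical ranges in \cite{LiSze}. We claim no priority for that special case. The block form in Step~2 is the generic case of the classical canonical form of a symmetric pencil \cite{LR}. Cancelling eigenvalues of opposite type, as in Step~4, is a device from the variational theory of indefinite pencils \cite{BY}.

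\begin{lemma}\label{lem:pencil}
Let $F_0,F_1$ be real symmetric matrices of order $m$. Put $F(t)=(1-t)F_0+tF_1$ and $\nu(t)=n_-(F(t))$. Consider the subspaces $Z\subset\R^m$ on which the forms of $F_0-K$ and $F_1+K$ are both non-negative for some $K$ of type $(p,q)$. Their least codimension is
\[
d=\max\Big\{\nu(\tfrac12),\ \max_{0\le t\le1/2}\nu(t)-q,\ \max_{1/2\le t\le1}\nu(t)-p\Big\}.
\]
\end{lemma}

\begin{proof}
The condition on $(Z,K)$ says that
\[
F^K(t):=F(t)+(2t-1)K
\]
is non-negative on $Z$ for all $t\in[0,1]$.

\emph{Step 1: lower bound.} Taking $t=\frac12$ gives $\codim Z\ge\nu(\frac12)$. The form of $K$ is non-positive on a subspace of codimension at most $p$. For $t\ge\frac12$, $F(t)$ is non-negative on the intersection of that subspace with $Z$. Hence $\nu(t)\le\codim Z+p$. In the same way, $\nu(t)\le\codim Z+q$ for $t\le\frac12$. So $\codim Z\ge d$.

\emph{Step 2: block form of a generic pencil.} Call $(F_0,F_1)$ generic if $\Delta=F_1-F_0$ is non-singular and $\det F(t)$ has $m$ distinct complex roots $t_j$, none equal to $0$, $\frac12$ or $1$. Assume this until Step~5.

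Choose $v_j\ne0$ with $F(t_j)v_j=0$. Take real vectors for real roots, and conjugate vectors for conjugate roots. The $v_j$ are eigenvectors of $-\Delta^{-1}F_0$ and form a basis of $\mathbb C^m$. By symmetry,
\[
v_i^\top F_0v_j=-t_j\,v_i^\top\Delta v_j=-t_i\,v_i^\top\Delta v_j .
\]
Hence $v_i^\top F(t)v_j=0$ for $i\ne j$ and all $t$, while $v_j^\top F(t)v_j=(t-t_j)\,v_j^\top\Delta v_j$. Also $v_j^\top\Delta v_j\ne0$, because $\Delta$ is non-singular. Thus $\R^m$ is a direct sum of blocks that are mutually $F(t)$-orthogonal for all $t$. The blocks are of two kinds.
\begin{itemize}
\item A real root gives a line. After scaling $v_j$, the value of the form at $v_j$ is $\sigma_j(t-t_j)$ with $\sigma_j=\pm1$.
\item A pair of non-real roots gives the plane $\{zv_j+\bar z\bar v_j:z\in\mathbb C\}$. After scaling to $v_j^\top\Delta v_j=1$, the form on it is $2\operatorname{Re}(z^2(t-t_j))$. For $z^2=\pm\mathrm i$ and real $t$ this equals $\pm2\operatorname{Im}t_j$. So the plane contains one vector that is positive for all real $t$ and one that is negative for all real $t$. Its signature is always $(1,1)$.
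\end{itemize}
Call a real root in $(0,1)$ \emph{opening} if $\sigma_j=1$ and \emph{closing} if $\sigma_j=-1$. The line of an opening root is positive after the root. The line of a closing root is positive before it. All other lines have constant sign on $[0,1]$.

\emph{Step 3: the correction.} Select the $p$ smallest closing roots in $(\frac12,1)$ and the $q$ largest opening roots in $(0,\frac12)$, or all of them if there are fewer. Let $K$ be the form that is block diagonal in the above decomposition, has $v_j^\top Kv_j=-\sigma_j/2$ on the selected lines, and vanishes on the other blocks. It is of type $(p,q)$. On a selected line,
\[
v_j^\top F^K(t)v_j=\sigma_j(\tfrac12-t_j)>0\qquad\text{for all }t .
\]
The other blocks are unchanged.

We claim that $n_-(F^K(t))\le d$ on $[0,1]$. Let $t\ge\frac12$. If $(\frac12,t)$ contains no unselected closing root, no line turns negative between $\frac12$ and $t$. Then $n_-(F^K(t))\le n_-(F^K(\frac12))=\nu(\frac12)$. Otherwise, exactly $p$ closing roots were selected and all lie in $(\frac12,t)$. Their lines are negative for $F(t)$ and positive for $F^K(t)$, so $n_-(F^K(t))\le\nu(t)-p$. The case $t\le\frac12$ is the same, with opening roots in $(t,\frac12)$ and with $q$ in place of $p$.

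\emph{Step 4: the subspace.} Read the unselected roots in $(0,1)$ from left to right. Match each closing root with the latest opening root before it that is not yet matched, if there is one. For a matched pair $t_i<t_j$,
\[
(v_i+v_j)^\top F^K(t)(v_i+v_j)=(t-t_i)-(t-t_j)=t_j-t_i>0 .
\]
Let $Z$ be spanned by these vectors $v_i+v_j$, by the lines that are positive for $F^K$ on all of $[0,1]$, and by one always-positive vector from each plane. These generators come from disjoint sets of blocks, so $F^K(t)$ is positive definite on $Z$ for all $t\in[0,1]$.

It remains to count. Choose $t_*\in(0,1)$ after the last unmatched closing root and before any later root. If every closing root is matched, take $t_*=0$. When a closing root is left unmatched, all earlier opening roots have already been matched. It follows that no matched pair has $t_*$ between its two roots, and that all unmatched opening roots lie after $t_*$. At $t_*$, each matched pair therefore has one positive and one negative line, and the line of every unmatched root is negative. So $F^K(t_*)$ is non-singular and its positive index is $\dim Z$. By Step~3,
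\[
\codim Z=n_-(F^K(t_*))\le d .
\]

\emph{Step 5: arbitrary pencils.} The non-generic pairs lie in the zero set of a polynomial, namely the product of $\det\Delta$, $\det F_0$, $\det F(\frac12)$, $\det F_1$ and the discriminant of $\det F(t)$. Diagonal pairs show that this polynomial is not zero, so generic pairs are dense. For $\varepsilon>0$ we can thus choose a generic pair with
\[
F_i\preceq F_i^\varepsilon\preceq F_i+\varepsilon I,\qquad i=0,1,
\]
since these conditions define a set with non-empty interior. Its negative indices on $[0,1]$ do not exceed $\nu(t)$. Steps~2--4 give a pair $(Z_\varepsilon,K_\varepsilon)$ for it. After shrinking $Z_\varepsilon$ we may assume that $\codim Z_\varepsilon=d$.

Let $\Pi_\varepsilon$ be the orthogonal projection onto $Z_\varepsilon$. Replace $K_\varepsilon$ by $\Pi_\varepsilon K_\varepsilon\Pi_\varepsilon$, which is still of type $(p,q)$. Then
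\[
-\Pi_\varepsilon F_1^\varepsilon\Pi_\varepsilon\preceq K_\varepsilon\preceq\Pi_\varepsilon F_0^\varepsilon\Pi_\varepsilon ,
\]
so $K_\varepsilon$ stays bounded. Along a sequence $\varepsilon\to0$ we have $\Pi_\varepsilon\to\Pi$ and $K_\varepsilon\to K$. The limit $\Pi$ is an orthogonal projection of rank $m-d$, and $K$ is of type $(p,q)$ by continuity of eigenvalues. The two inequalities pass to the limit, so $Z=\range(\Pi)$ has the required properties.
\end{proof}

\begin{proof}[Proof of part~2 of Theorem~\ref{th:main}]
The inclusion $\Ker M_s\subset Y_s$ means that $Y_s^\perp=W_sZ$ for a subspace $Z$, and then $\dim Y_s=\dim\Ker M_s+\codim Z$. Put $K=W_s^\top K_sW_s$. The inequalities in \eqref{U} and \eqref{L} say that $F_s(0)-K$ and $F_s(1)+K$ are non-negative on $Z$. If $K_s$ is of type $(p,q)$, so is $K$. Conversely, every $K$ of that type comes from $K_s=W_sKW_s^\top$. Lemma~\ref{lem:pencil} now gives \eqref{eq:d}.
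\end{proof}

\subsection{Proof of necessity}\label{sec:nec}

Put $\gamma=(N_c-1)\hat N\tau/\upsilon$, so that $\gamma>1$ and $N_c\ge2$. We use $N=N_c$ subdomains, each with its own color. Below we choose $A$ and $R_1$ with $R_1AR_1^\top=A_1$, a number $\varepsilon>0$ and an spd matrix $E$ such that
\begin{equation}\label{eq:E}
E\preceq\gamma A^{-1},\qquad A^{-1}\preceq R_1^\top UR_1+E,\qquad\text{where }U=\hat N(M_1+\varepsilon I)^{-1}.
\end{equation}
Given these, define for $s\ge2$
\[
R_s=I,\qquad M_s=(N_c-1)\hat NE^{-1},\qquad\tA_s=\tau M_s .
\]
Assumption~\ref{ass:local} holds. For $s\ge2$ we have $Y_s^{\min}=\{0\}$. The first inequality in \eqref{eq:E} gives $\tA_s\succeq\upsilon A$, so $Y_s^{\max}=\{0\}$ as well.

To check Assumption~\ref{ass:split}, let $S=R_1^\top UR_1+E$ and $z=S^{-1}x$. Take $y_1=UR_1z$, and $y_s=Ez/(N_c-1)$ for $s\ge2$. Then $\sum_sR_s^\top y_s=x$. Using $M_1\preceq\hat NU^{-1}$ and then the second inequality in \eqref{eq:E},
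\[
\sum_s|y_s|_{M_s}^2\le\hat N\ip z{Sz}=\hat N\ip x{S^{-1}x}\le\hat N\|x\|_A^2 .
\]
The one-level operator of this problem is
\[
H=R_1^\top H_1R_1+\lambda_-E .
\]

\emph{Case 1: \eqref{U} fails at some $r\perp Y_1$.} Take $A=A_1$, $R_1=I$, $E=\gamma A^{-1}$ and any $\varepsilon>0$. Then \eqref{eq:E} holds. Since $\lambda_-\gamma=(N_c-1)/\upsilon$, the quotient \eqref{eq:rayleigh} at $r$ exceeds $N_c/\upsilon=\lambda_+$.

\emph{Case 2: \eqref{L} fails.} As $\varepsilon\to0$, $\ip{r_1}{(M_1+\varepsilon I)^{-1}r_1}$ tends to $\ip{r_1}{M_1^\dagger r_1}$ if $r_1\in\range(M_1)$, and to $+\infty$ otherwise. If $\Ker M_1\not\subset Y_1$, some $r_1\perp Y_1$ lies outside $\range(M_1)$. So, whichever part of \eqref{L} fails, there are $\varepsilon>0$ and a non-zero $r_1\perp Y_1$ with
\[
\ip{r_1}{H_1r_1}<\lambda_-a^2,\qquad a:=\ip{r_1}{Ur_1}^{1/2}.
\]
Add one unknown: let $A=\diag(A_1,1)$ and $R_1=[\,I\ \ 0\,]$, and let $e$ be the last unit vector. For $\beta>0$ put
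\[
r=R_1^\top r_1+\beta e,\qquad u=a^{-1}R_1^\top Ur_1,\qquad w=u-\frac a\beta e,\qquad E=A^{-1}-uu^\top+ww^\top .
\]
As $\beta\to\infty$, $E$ tends to $A^{-1}$. Since $\gamma>1$, we can fix $\beta$ so that $E$ is spd and $E\preceq\gamma A^{-1}$. The Cauchy--Schwarz inequality gives $uu^\top\preceq R_1^\top UR_1$, which implies the second inequality in \eqref{eq:E}. Finally $r\perp V_0$, $\ip ur=a$ and $\ip wr=0$. Hence
\[
\ip r{Hr}=\ip{r_1}{H_1r_1}+\lambda_-\big(\ip r{A^{-1}r}-a^2\big)<\lambda_-\ip r{A^{-1}r}.
\]
By \eqref{eq:rayleigh}, $T$ has an eigenvalue below $\lambda_-$. This completes the proof of Theorem~\ref{th:main}.\qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
The local solver cancels at the midpoint:
\[
2F_s(\tfrac12)=W_s^\top(\upsilon^{-1}A_s^{-1}-\tau^{-1}M_s^\dagger)W_s .
\]
Lemma~\ref{lem:dual} gives $\nu_s(\frac12)=g_s$. Hence $d_s(p,q)\ge g_s$ for all $p$, $q$ and $\tA_s$. Lemma~\ref{lem:geneo} gives $d_s(0,0)\le k_s+\ell_s$, and also $n_-(F_s(0))\le k_s$ and $n_-(F_s(1))\le\ell_s$. Each $F_s(t)$ is a convex combination of $F_s(\frac12)$ and the nearer endpoint, so
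\begin{equation}\label{eq:halves}
\nu_s(t)\le k_s+g_s\quad(t\le\tfrac12),\qquad\nu_s(t)\le\ell_s+g_s\quad(t\ge\tfrac12).
\end{equation}
Suppose that $\tA_s$ is non-singular. Lemma~\ref{lem:dual} gives $\nu_s(1)=\ell_s$ and $n_-(\upsilon^{-1}A_s^{-1}-\tA_s^{-1})=k_s$. Restriction to $\range(M_s)$ lowers this last index by at most $\dim\Ker M_s$, so $\nu_s(0)\ge k_s$. This proves item~1.

For item~2, restrict the pencil to $W_s^\top G_s^\perp$. There $F_s(\frac12)$ is non-negative, by Lemma~\ref{lem:dual}. The negative index of the restricted pencil is therefore $0$ at $\frac12$, at most $k_s$ on $[0,\frac12]$, and at most $\ell_s$ on $[\frac12,1]$. Lemma~\ref{lem:pencil} with $(p,q)=(\ell_s,k_s)$ gives $d=0$. The resulting form on $G_s^\perp$, extended by zero on $G_s$, is the required $K_s$.

For item~3, apply Lemma~\ref{lem:pencil} with $p=q=0$ to $\bigoplus_sF_s(t)$. This gives a subspace $\mathcal Z\subset\bigoplus_s\range(M_s)$ of codimension $\max_t\sum_s\nu_s(t)$ in $\bigoplus_s\R^{n_s}$. On $\mathcal Z$, the inequalities in \eqref{U} and \eqref{L} hold after summation over $s$. Let
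\[
V_0=\Big\{\sum_sR_s^\top y_s:\ (y_s)_s\in\mathcal Z^\perp\Big\}.
\]
If $r\perp V_0$ then $(R_sr)_s\in\mathcal Z$. The proof in Section~\ref{sec:suff} uses only the summed inequalities, so \eqref{eq:bounds} holds. The last estimate follows from \eqref{eq:halves}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:add}]
The matrix $\pi_s^\top$ is the $A_s^{-1}$-orthogonal projection onto $Y_s^\perp$. By admissibility, $0\preceq\pi_sH_s\pi_s^\top\preceq\upsilon^{-1}A_s^{-1}$, and the forms of $\pi_sH_s\pi_s^\top$ and $H_s$ agree on $Y_s^\perp$. So $|x|_*^2=\ip{Ax}{(H_{ad}-Q_0)Ax}$ defines a seminorm. By \eqref{eq:color} and part~1 of Theorem~\ref{th:main},
\[
|x|_*^2\le\lambda_+\|x\|_A^2,\qquad|P_0x|_*^2\ge\lambda_-\|P_0x\|_A^2 .
\]
Put $x_0=x-P_0x$ and $\Phi=\ip{Ax}{H_{ad}Ax}=|x|_*^2+\|x_0\|_A^2$. Then $\Phi\le(1+\lambda_+)\|x\|_A^2$. Also
\[
\lambda_-\|P_0x\|_A^2\le\big(|x|_*+\lambda_+^{1/2}\|x_0\|_A\big)^2\le(1+\lambda_+)\Phi .
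\]
Adding $\lambda_-\|x_0\|_A^2\le\lambda_-\Phi$ gives the lower bound.
\end{proof}

\subsection{An explicit construction}

The construction in Lemma~\ref{lem:pencil} diagonalizes a pencil that may be indefinite. The following spaces need not be smallest, but they use only extreme eigenpairs of definite problems.

\begin{proposition}\label{prop:explicit}
Let $0<c\le\upsilon^{-1}$ and $G=\YL((c\tau)^{-1},M_s,A_s)$. Let $(y_j)$ be an $A_s$-orthonormal basis with $\tA_s^\dagger A_sy_j=\mu_jy_j$. Put $\mathcal I=\{i:\mu_i<c\}$ and $\mathcal J=\{j:\mu_j>\upsilon^{-1}\}$.
\begin{enumerate}
\item Form $\min(|\mathcal I|,|\mathcal J|)$ disjoint pairs $(i,j)\in\mathcal I\times\mathcal J$ in any way. Let $Y_s$ be spanned by $G$, by the vectors
\[
\sqrt{c-\mu_i}\;y_i+\sqrt{\mu_j-c}\;y_j
\]
for these pairs, and by the eigenvectors whose index in $\mathcal I\cup\mathcal J$ is unpaired. Then $(Y_s,0)$ is admissible, and $\dim Y_s\le\dim G+\max(|\mathcal I|,|\mathcal J|)$.
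\item The pair $(G,K_s)$ with $K_s=\sum_{j\in\mathcal I\cup\mathcal J}(c-\mu_j)y_jy_j^\top$ is admissible.
\end{enumerate}
\end{proposition}

\begin{proof}
With $\alpha_j=\ip{y_j}r$ we have $\ip r{\tA_s^\dagger r}=\sum_j\mu_j\alpha_j^2$ and $\ip r{A_s^{-1}r}=\sum_j\alpha_j^2$. In item~1, let $r\perp Y_s$. The coefficients with unpaired index in $\mathcal I\cup\mathcal J$ vanish. Each pair satisfies $(c-\mu_i)\alpha_i^2=(\mu_j-c)\alpha_j^2$, that is, $\mu_i\alpha_i^2+\mu_j\alpha_j^2=c(\alpha_i^2+\alpha_j^2)$. In item~2, the correction replaces each outlying $\mu_j$ by $c$. In both cases,
\[
c\ip r{A_s^{-1}r}\le\ip r{H_sr}\le\upsilon^{-1}\ip r{A_s^{-1}r}.
\]
By Lemma~\ref{lem:dual}, $\Ker M_s\subset G$ and $\tau^{-1}\ip r{M_s^\dagger r}\le c\ip r{A_s^{-1}r}$ for $r\perp G$. This gives \eqref{U} and \eqref{L}.
\end{proof}

\section{Examples: diffusion and elasticity with Inexact Schwarz}\label{sec:example}

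\subsection{Diffusion problem and domain decomposition}

Consider a square grid made of $N$ closed squares of $L\times L$ cells, with zero values on the outer boundary. Subdomain $s$ consists of the unknowns in square $s$. Let
\[
\|x\|_A^2=\sum_ec_e(\delta_ex)^2,
\]
where $\delta_ex$ is the difference of $x$ across the edge $e$.

Fix $\eta>4$ and $m\ge1$. Each square contains $m$ \emph{stiff edges}, with $c_e=\eta$, and $m$ \emph{soft nodes}, whose four edges have $c_e=1/\eta$. All other edges have $c_e=1$. Mark one endpoint of each stiff edge. We assume that the $3\times3$ blocks of nodes centered at the soft and marked nodes are pairwise disjoint and avoid the boundaries of the squares.

Let $A^0$ be the matrix for $c_e\equiv1$. The local solver is the Poisson solver $\tA_s=R_sA^0R_s^\top$. Let $B_s$ be the matrix of the energy in square $s$, with weight $\frac12$ on its boundary edges. Let $D_s$ be the diagonal matrix of inverse node multiplicities, and put $M_s=D_s^{-1}B_sD_s^{-1}$. Assumptions~\ref{ass:local} and~\ref{ass:split} hold with $N_c=4$, $\hat N=1$ and $y_s=D_sR_sx$.

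\subsection{Coarse dimensions for the diffusion problem}

\begin{theorem}\label{th:example}
Let $\kappa$ be the ratio of the extreme eigenvalues of $H_{hyb}A$ for this problem. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item With $K_s=0$, Proposition~\ref{prop:explicit} gives $\dim V_0\le(m+1)N$ and $\kappa\le CL$.
\item With corrections of rank at most $2m$, it gives $\dim V_0\le N$ and $\kappa\le CL$.
\item With $K_s=0$, every coarse space of dimension less than $mN$ has $\kappa\ge\eta^2/16$.
\item If the thresholds make the GenEO bound $\max(1,4/\upsilon)\max(1,\tau)$ on $\kappa$ smaller than $\eta$, then $\sum_sR_s^\top(Y_s^{\max}+Y_s^{\min})$ has dimension at least $2mN$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Items 1 and 2.} Let $u_1,\dots,u_4$ be the values at the neighbors of a soft node, in cyclic order, and let $\bar u$ be their mean. Consecutive neighbors are joined by two of the eight edges that form the ring of the block. The Laplacian of a $4$-cycle has smallest non-zero eigenvalue $2$. Hence
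\begin{equation}\label{eq:ring}
\sum_i(u_i-\bar u)^2\le\tfrac12\sum_i(u_i-u_{i+1})^2\le\sum_{e\in\text{ring}}(\delta_eu)^2 .
\end{equation}
So $\|y\|_{\tA_s}^2\le2\|y\|_{A_s}^2$ when each of the $m$ soft values of $y$ is the mean of its neighbors. Also $\|y\|_{A_s}\le\|y\|_{\tA_s}$ when the $m$ stiff differences of $y$ vanish. By the min-max principle, $\tA_s^{-1}A_s$ has at most $m$ eigenvalues below $\frac12$ and at most $m$ above $1$.

Next let $u\in\R^{n_s}$, extended by zero to the Dirichlet nodes, have zero sum over the boundary $\partial_s$ of the square. Put $y=D_su$. The two vectors differ only on $\partial_s$, and the edges that meet $\partial_s$ have $c_e=1$. Therefore
\[
\|y\|_{A_s}^2\le2|u|_{B_s}^2+8\sum_{j\in\partial_s}u_j^2 .
\]
Let $\hat u$ be $u$ with each soft value replaced by the mean of its neighbors. By \eqref{eq:ring}, $\sum_e(\delta_e\hat u)^2\le4|u|_{B_s}^2$, where the sum is over the edges of the square. The scaled trace and Poincar\'e inequalities \cite[Appendix~A]{TW}, applied to the piecewise linear interpolant of $\hat u$, give
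\[
\sum_{j\in\partial_s}u_j^2\le C'L\sum_e(\delta_e\hat u)^2
\]
with an absolute constant $C'$. Thus $\|y\|_{A_s}^2\le C_0L|y|_{M_s}^2$ on a subspace of codimension at most one, with an absolute constant $C_0\ge1$. So $\dim\YL((C_0L)^{-1},M_s,A_s)\le1$.

Apply Proposition~\ref{prop:explicit} with $c=\frac12$, $\upsilon=1$ and $\tau=2C_0L$. The dimensions are as stated, and \eqref{eq:bounds} gives $\kappa\le8C_0L$.

\emph{Item 3.} The vectors supported on the soft nodes form a space of dimension $mN$. It contains some $x\ne0$ with $r=Ax\perp V_0$. For this vector $r=\eta^{-1}A^0x$. Inequality \eqref{eq:color}, applied to $A^0$, gives
\[
\ip r{Hr}\le4\ip r{(A^0)^{-1}r}=4\eta^{-1}\|x\|_A^2 .
\]
In the same way there is $x\ne0$, supported on the marked nodes, with $r=Ax\perp V_0$. Now $\|x\|_A^2=(\eta+3)\ip xx$ and $\sum_s\|R_sx\|_{\tA_s}^2=4\ip xx$. Hence
\[
\|x\|_A^4=\Big(\sum_s\ip{R_sr}{R_sx}\Big)^2\le4\ip xx\ip r{Hr},
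\]
so $\ip r{Hr}\ge\frac\eta4\|x\|_A^2$. By \eqref{eq:rayleigh}, $\kappa\ge\eta^2/16$.

\emph{Item 4.} The hypothesis gives $\tau<\eta$ and $\upsilon>4/\eta$. The unit vector $z$ of a soft node satisfies $M_sz=\eta^{-1}\tA_sz$, so it lies in $Y_s^{\min}$. Let $E_s$ be spanned by the eigenvectors of $\tA_s^{-1}A_s$ with eigenvalue at least $\eta/4$. Then $E_s\subset Y_s^{\max}$. The min-max principle on the marked nodes gives $\dim E_s\ge m$.

Since $\eta/4>1$, every non-zero vector of $E_s$ has a non-zero difference across some stiff edge of square $s$. The soft unit vectors and the vectors from other subdomains have zero difference across these edges. So the sum of the spaces $R_s^\top E_s$ and the span of the $mN$ soft unit vectors is direct.
\end{proof}

With unchanged local solvers, the new space is thus within one vector per subdomain of the smallest possible coarse space that is robust in $\eta$. For large $m$, GenEO needs about twice as many vectors. For $m\ge2$ and at the dimension of item~1, the GenEO bound is at least $\eta$, while the new bound does not depend on $\eta$. With corrections, the coarse dimension drops by a factor of at least $2m$.

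\subsection{The elasticity problem of \cite{S}}

Tables~3 and~4 of \cite{S} report coarse dimensions for a layered elasticity problem on eight non-overlapping subdomains. With incomplete Cholesky local solvers and $(\tau,\upsilon)=(10,0.1)$, the GenEO space has dimension $289$ for multiplicity scaling and $118$ for $k$-scaling. Here $\sum_sR_s^\top G_s$ is the Additive Schwarz space at threshold $100$, whose reported dimensions are $159$ and $31$. By item~2 of Corollary~\ref{cor:compare}, these smaller spaces give the same bounds \eqref{eq:bounds} after local corrections of rank at most $k_s+\ell_s$. This compares guaranteed bounds only. We have not measured iteration counts.

\section{Conclusion}

The GenEO bounds for the projected and hybrid operators do not require the coarse space to contain the two GenEO eigenspaces. Conditions \eqref{U} and \eqref{L} suffice, and for $\upsilon<(N_c-1)\hat N\tau$ no local rule valid in the whole framework can do without them. The inertia profile $\nu_s$ gives their exact cost. Its maximum is the least local dimension for the given solver. Its midpoint value is the least dimension over all solvers, and formula \eqref{eq:d} covers every budget of corrections in between. These results concern dimensions and eigenvalue bounds. How to compute the smallest spaces efficiently is left open.

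\end{document}
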